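# Compressed Factorization at the Optimal Dimension: Arbitrary Sparse Factors and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the sparsest factorization of a matrix survive a sparse binary projection? Sharan, Tai, Bailis and Valiant proved that $O((r+k)\log n)$ measurements per column suffice for a rank-$r$ matrix whose left factor has random $k$-sparse columns in $\mathbb R^n$. We remove both the logarithm and the randomness of the factor. For every fixed factor that is sparsest by a constant margin, $(1+\varepsilon)r+O_\varepsilon(k)$ measurements suffice, using a projection with $O_\varepsilon(1)$ ones per column. For random factors we find the exact condition: with high probability, the compressed factorization is uniquely sparsest if and only if each compressed column has at least $r$ zeros. In particular, $r+kp$ measurements suffice when the projection has $p$ ones per column, and one fewer can fail.

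## 1 Introduction

We study low-rank data that is observed only through a random projection. Let $M=WH$ have rank $r$, where $W\in\mathbb R^{n\times r}$ has $k$-sparse columns and $H\in\mathbb R^{r\times m}$. The observation is $\tilde M=PM$, where $P\in\{0,1\}^{d\times n}$ has $p$ randomly placed ones in each column.

Sharan, Tai, Bailis and Valiant [1] analyzed a method they call Factorize-Recover. It finds a sparse factorization of $\tilde M$ and then applies sparse recovery to the $r$ columns of the left factor. Their main theorem states that $(PW)H$ is, with high probability, the sparsest factorization of $\tilde M$. It assumes that $W$ has random supports and independent, continuously distributed values, that $p$ is of order $\log n$, and that $d=\Omega((r+k)\log n)$. They asked whether weaker, deterministic assumptions would do. Their bound also exceeds the trivial requirement $d\ge r$ by a logarithmic factor. This leaves the question: *which sparse factorizations survive compression, and how many measurements do they need?*

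**Contributions.** Our first result makes no distributional assumption on $W$. It requires only that $WH$ be the sparsest factorization before compression, and its bounds depend on the margin by which this holds.

**Theorem 1 (informal).** *Fix any $W$ with $k$-sparse columns such that every combination of two or more columns has at least $1+\varepsilon$ times as many non-zeros as each column it uses. Then, for a suitable $p=O_\varepsilon(1)$ and $d=(1+\varepsilon)r+O_\varepsilon(k)$, the unique sparsest factorization of $\tilde M$ is $(PW)H$ with high probability.*

The ambient dimension $n$ plays no role. The reason is that an $r$-dimensional subspace has at most $\binom{r+s-1}{s}$ supports of size $s$, however large $n$ is.

Our second result locates the threshold in the random model of [1].

**Theorem 2 (informal).** *For random $W$, with high probability, $(PW)H$ is the unique sparsest factorization exactly when every column of $PW$ has at least $r$ zeros. The threshold is at $d(1-p/d)^k\approx r$, and it is exactly $d=r+kp$ when $kp=o(\sqrt r)$.*

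| | Factor $W$ | Ones per column of $P$ | Sufficient $d$ |
|---|---|---|---|
| Proof in [1] | random | $p=\Theta(\log n)$ | $400\,p\,(r+k)$ |
| Theorem 1 | arbitrary, margin $\varepsilon$ | any $p\ge K(\varepsilon)$ | $\max\{(1+\varepsilon)r,\ K(\varepsilon)kp\}$ |
| Theorem 2 | random | any $p$ with $kp\ge C\log r$ | $r+kp$ |

Including the sparse recovery step, Factorize-Recover needs $(1+\varepsilon)r+O_\varepsilon(k\log(en/k))$ measurements. We obtain a similar improvement for tensors. Like the main theorem of [1], our theorems concern uniqueness for noiseless data. They do not give an efficient algorithm for finding the sparsest matrix factorization.

## 2 Related Work

The closest work is [1], and we know of no later improvement of its uniqueness theorem. Chaudhry and Rebrova [2] compute nonnegative factorizations from sketches without assuming sparsity. Their exact guarantees use two-sided or data-adapted sketches, whereas ours use one oblivious, one-sided sketch.

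Uniqueness without compression is studied in dictionary learning. Spielman, Wang and Wright [3] treat independent random coefficients through the sparsest vectors of a subspace. We use the same reduction, as does [1]. Cohen and Gillis [4] give deterministic conditions when, in our notation, the rows of the factor are constrained to be sparse. The requirement of $r$ zeros per column has a counterpart in their work, and goes back to Thurstone's simple structure in factor analysis [5]. Theorem 2 shows that for $PW$ this count alone decides uniqueness.

Sparse Euclidean embeddings of $r$-dimensional subspaces into $O(r)$ dimensions are now well understood. Heidary [6] obtains two-sided bounds with $O(\log r)$ non-zeros per column, and Beretta et al. [7] obtain one-sided bounds with $O(\sqrt{\log r})$. Huang, Rudelson and Tikhomirov [8] show, under mild assumptions, that constant sparsity is insufficient even for one-sided bounds. These results do not control the number of non-zeros in the image, for which we show that constant sparsity is enough. Cheung, Kwok and Lau [9] preserve rank with constant sparsity and $O(r)$ rows, using random entries from a large field.

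Our proofs borrow several classical ideas. The support count applies Bollobás's set-pair inequality [10], with its standard permutation proof. Unique neighbors are used as in expander codes [11]. Exposing rows one at a time and bounding the probability of a subspace go back to Komlós [12] and Odlyzko [13]. Estimates like Lemma 6(b) are used by Ferber, Kwan and Sauermann [14].

## 3 Compressed Factorization

This section fixes the model and the notion of uniqueness.

**Notation.** The *weight* $\|x\|_0$ of a vector or matrix is its number of non-zero entries. We write $A_j$ for the $j$th column of $A$, and $P_{Z,N}$ for the submatrix of $P$ with rows $Z$ and columns $N$. A vector $v\in\mathbb R^r$ is *mixed* if $\|v\|_0\ge2$. Throughout, $C$ is a sufficiently large absolute constant. The letter $c$ denotes positive absolute constants that do not depend on $C$ and may change between occurrences.

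**Measurement Matrices.** As in [1], the columns of $P$ are independent and uniform among the vectors in $\{0,1\}^d$ of weight $p$. The matrix $P$ is independent of the data.

**Background on Compressive Sensing.** Let $\mathcal R(y)$ minimize $\|x\|_1$ subject to $Px=y$. We use the following case of Theorem 3 of Berinde et al. [15]. If every set of $s\le2k$ columns of $P$ has ones in at least $0.9sp$ rows, then $\mathcal R(Px)=x$ for every $k$-sparse $x$.

**Low-Rank Matrix Factorization.** We always assume that $H$ has full row rank.

**Definition 1.** A factorization $AH$ with inner dimension $r$ is *uniquely sparsest* if $A$ has rank $r$ and the following holds. Whenever $AH=A'H'$ with inner dimension $r$, either $\|A'\|_0>\|A\|_0$, or $A'$ is obtained by permuting and rescaling the columns of $A$.

Factorize-Recover takes a sparsest factorization $\tilde M=\tilde W\tilde H$ and outputs $\mathcal R(\tilde W_1),\dots,\mathcal R(\tilde W_r)$ together with $\tilde H$.

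In the *random model* of [1], the supports $S_1,\dots,S_r$ of the columns of $W$ are independent uniform $k$-subsets of $[n]$. The values are independent of each other and of the supports, and have continuous distributions.

## 4 Theoretical Guarantees

We state the results and sketch their proofs here. Complete proofs are in the Appendix.

### 4.1 Sparse Matrix Factorization

**Definition 2.** A matrix $W$ with non-zero columns is *$\varepsilon$-separated* if $\|Wv\|_0\ge(1+\varepsilon)\|W_j\|_0$ for every mixed $v$ and every $j\in\operatorname{supp}v$.

This is a quantitative form of uniqueness. By Lemma 1 below, if $W$ has $k$-sparse columns, then $WH$ is uniquely sparsest if and only if $W$ is $(1/k)$-separated. The next theorem therefore applies, for some $\varepsilon$, to every uniquely sparsest factorization. For $0<\varepsilon\le1$, put
$$K=K(\varepsilon)=C\varepsilon^{-1}\log(2/\varepsilon).$$

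**Theorem 1.** *Let $W\in\mathbb R^{n\times r}$ be a fixed $\varepsilon$-separated matrix whose column weights lie between $k_0\ge1$ and $k$. Suppose that*
$$p\ge K\qquad\text{and}\qquad d\ge\max\{(1+\varepsilon)r,\ Kkp\}.$$
*Then $(PW)H$ is uniquely sparsest, with failure probability at most*
$$\delta=\Big(\frac{20k_0p}{\varepsilon d}\Big)^{c\varepsilon k_0p}\le e^{-c\varepsilon k_0p}.$$

Both terms in the bound on $d$ are needed. Uniqueness is impossible for $d<r$, so the leading constant on $r$ is optimal. Appendix C gives a $1$-separated $W$ for which uniqueness fails with probability at least $1/20$ at $d=kp/4$.

**Corollary 1.** *In the random model with $k\ge C$ and $n\ge800(r+k)$, the matrix $W$ is $\frac12$-separated with failure probability at most $(r/n)^2e^{-k/10}$. Hence, for $\varepsilon\le\frac12$ and $p,d$ as in Theorem 1, $(PW)H$ is uniquely sparsest with failure probability at most $(r/n)^2e^{-k/10}+e^{-c\varepsilon kp}$.*

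The theorem of [1] has failure probability $(r/n)e^{-\beta k}+n^{-5}$ for some constant $\beta>0$. Whenever $d<n$, it follows from Corollary 1 by taking $\varepsilon=\frac12$ and $p$ of order $\log n$.

**Corollary 2.** *In Theorem 1, suppose also that $k\le n$ and $p\ge C\log(en/k)$. Then Factorize-Recover returns $W$ and $H$, up to permutation and scaling, with failure probability at most $\delta+e^{-p/10}$. In particular, $d=\max\{(1+\varepsilon)r,\ O_\varepsilon(k\log(en/k))\}$ suffices.*

The second term has the order required for $\ell_1$ recovery of all $k$-sparse vectors [16].

Theorem 1 is a consequence of an embedding theorem for Hamming weight.

**Theorem 3.** *Let $V\subseteq\mathbb R^n$ be a fixed $r$-dimensional subspace whose non-zero vectors have weight at least $k_0\ge1$. Suppose that $p\ge K$ and $d\ge\max\{(1+\varepsilon)r,\ Kk_0p\}$. With failure probability at most $\delta$, every $x\in V$ satisfies*
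$$\|Px\|_0\ge(1-\varepsilon/3)\,p\,\|x\|_0\qquad\text{or}\qquad\|Px\|_0>d/K.$$

*Proof sketch.* With constant $p$ and large $n$, the matrix $P$ has repeated columns and is not an expander. However, it only has to expand the supports that occur in $V$, and these are few. This handles vectors of weight up to about $d/p$.

For heavier vectors, we discard any $d/K$ rows, expose the others one at a time, and follow their common kernel in $V$. While the kernel is large, almost every row lowers its dimension. Once it is small, a constant fraction of rows still do so, as long as it contains a heavy vector. Only a small fraction of rows is wasted, which gives the leading constant $1+\varepsilon$. ∎

We now turn to the exact threshold. Let $z=d(1-p/d)^k$ be the expected number of zeros in a column of $PW$ in the random model.

**Theorem 2.** *Let $W$ follow the random model with $r\ge2$, and suppose that*
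$$k\ge C,\qquad kp\ge C\log r,\qquad Cp\le d\le n,\qquad n\ge C(r+k)\log n.$$
*With failure probability at most $O(e^{-c\min\{kp,\,r+z\}})+(r/n)^2e^{-k/10}+n^{-6}$, the following are equivalent:*

*(i) $(PW)H$ is uniquely sparsest;*

*(ii) every column of $PW$ has at least $r$ zeros.*

The condition on $n$ is the one under which the theorem of [1] gives any compression. Theorem 2 has three consequences.

- **The bound $d\ge r+kp$ suffices.** Each column of $PW$ has weight at most $kp$, so (ii) always holds. Here $z\ge kp/4$, so the first error term is $O(e^{-ckp})$.
- **This bound is exact when $kp=o(\sqrt r)$.** For $r\le d<r+kp$, the first column has weight exactly $kp$ with probability $1-O((kp)^2/d)$, and then (ii) fails.
- **In general the threshold is $z=r$.** Fix $\eta>0$ and let $r\to\infty$. By inequality (2) in Appendix B, the probability of uniqueness tends to $1$ if $z\ge(1+\eta)r$, and to $0$ if $z\le(1-\eta)r$.

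*Proof sketch.* The proof in [1] allows a combination of $s$ columns to cancel in up to $sp$ rows, which is the source of the term $rp$. We use a rank bound instead. Almost surely, the rows where such a combination vanishes have rank below $s$ on the union of the $s$ supports. It remains to exclude large sets of rows of $P$ with low rank. For small $s$ we count the subsets that such a set would contain. For large $s$ we count linear dependencies among its rows. ∎

### 4.2 Tensor Decomposition

Theorem 3 also removes the randomness assumption and the logarithm from Proposition 1 of [1].

**Proposition 1.** *Let $T=\sum_{i=1}^rA_i\otimes B_i\otimes B'_i$, where $A\in\mathbb R^{n\times r}$, $B$ and $B'$ are fixed matrices of full column rank. Suppose that $p\ge K$ and $d\ge\max\{(1+\varepsilon)r,\ Kp\}$. With failure probability at most $(20p/(\varepsilon d))^{c\varepsilon p}$, the sum $\sum_i(PA_i)\otimes B_i\otimes B'_i$ is the only rank-$r$ CP decomposition of the compressed tensor, up to permutation and scaling.*

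Indeed, Theorem 3 with $k_0=1$ shows that $PA$ has full column rank, and a CP decomposition whose three factors have full column rank is unique [17]. If the columns of $A$ are $k$-sparse and $p,d$ are as in Corollary 2, the proof of that corollary also gives $\mathcal R(PA_i)=A_i$, with additional failure probability $e^{-p/10}$.

## 5 Discussion and Conclusion

A sparse binary projection preserves a sparsest factorization at a cost that depends only on the rank, the sparsity and the margin. The ambient dimension enters only through the sparse recovery step. For random factors, a shortage of zeros in some column is with high probability the only obstruction.

We have not determined the best dependence of $K$ on $\varepsilon$. Stability under noise, and efficient computation of the sparsest factorization at these dimensions, also remain open.

## Appendix A. Proof of Theorem 1: Uniqueness for Arbitrary Factors

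We use two standard Chernoff bounds for a binomial or hypergeometric variable $X$ with mean $\mu$:
$$\Pr(X\ge t)\le(e\mu/t)^t\ \text{ for }t\ge\mu,\qquad \Pr(X\le\mu/2)\le e^{-\mu/8}.$$
The following three lemmas are proved in Section A.1.

**Lemma 1.** *Let $A$ have $r$ columns and rank $r$.*

*(a) $AH$ is uniquely sparsest if and only if $\|Av\|_0>\|A_j\|_0$ for all mixed $v$ and all $j\in\operatorname{supp}v$.*

*(b) If $AH$ is uniquely sparsest, $r\ge2$, and all columns of $A$ have weight at least $2$, then every column has at least $r$ zeros.*

**Lemma 2.** *The vectors of an $r$-dimensional subspace of $\mathbb R^n$ have at most $\binom{r+s-1}{s}\le(e(r+s)/s)^s$ distinct supports of size $s\ge1$.*

**Lemma 3.** *Let $0<\alpha<1$ and $sp\le\alpha d$. The union of $s$ independent uniform $p$-subsets of $[d]$ has size less than $(1-\alpha)sp$ with probability at most $(esp/(\alpha d))^{\alpha sp}$.*

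**Proof of Theorem 1.** Apply Theorem 3 to the column space of $W$. By separation, this space has dimension $r$ and minimum weight at least $k_0$. The conclusion shows that $P$ is injective on it, so $PW$ has rank $r$.

We always have $\|PW_j\|_0\le p\|W_j\|_0\le d/K$. For mixed $v$ and $j\in\operatorname{supp}v$, either $\|PWv\|_0>d/K$, or
$$\|PWv\|_0\ge(1-\varepsilon/3)(1+\varepsilon)p\|W_j\|_0>p\|W_j\|_0.$$
In both cases $\|PWv\|_0>\|PW_j\|_0$, and Lemma 1(a) applies. ∎

**Proof of Theorem 3.** Put $\sigma=d/(100p)$, so that $\sigma\ge1$. Call $x\in V$ *heavy* if $\|x\|_0\ge\sigma$, and *light* otherwise.

*Step 1: light vectors.* Let $\alpha\in\{\varepsilon/6,\ 1/4\}$. Say that a support $S$ of size $s$ *expands* if the columns of $P$ in $S$ have ones in at least $(1-\alpha)sp$ rows. These columns contain $sp$ ones in total, so at least $(1-2\alpha)sp$ rows then contain exactly one of them. Thus $\|Px\|_0\ge(1-2\alpha)sp$ for every $x$ with support $S$.

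Put $\theta_s=esp/(\alpha d)$, and consider the range $s\le\alpha d/(e^3p)$, where $\theta_s\le e^{-2}$. Since $r+s\le2d$, Lemmas 2 and 3 bound the probability that some support of size $s$ in $V$ fails to expand by
$$\Big(\frac{2e^2p}{\alpha\theta_s}\Big)^s\theta_s^{\alpha sp}\le\theta_s^{\alpha sp/2}.\tag{1}$$
Here we used $p\ge K$, which gives $\alpha p\ge4$ and $2e^2p/\alpha\le e^{\alpha p/4}$. The derivative of $s\log\theta_s$ is at most $-1$ in this range. Hence the right side of (1) at least halves when $s$ increases by one.

Take $\alpha=\varepsilon/6$ and sum over $k_0\le s\le\varepsilon d/(6e^3p)$. All vectors of these weights satisfy the first alternative of the theorem, with failure probability at most
$$2\big(20k_0p/(\varepsilon d)\big)^{\varepsilon k_0p/12}.$$
Next take $\alpha=1/4$ and sum over $\varepsilon d/(6e^3p)<s<\sigma$, which is allowed because $4e^3<100$. All vectors of these weights satisfy $\|Px\|_0\ge sp/2>d/K$, with failure probability at most $2e^{-c\varepsilon d}$.

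*Step 2: exposing rows.* If a heavy $x$ has $\|Px\|_0\le d/K$, then $Px$ vanishes on some set $Z$ of $d-\lfloor d/K\rfloor$ rows. There are at most $(eK)^{d/K}$ such sets. Fix one, and expose its first $\ell=\lfloor(1-\varepsilon/4)d\rfloor$ rows in order. Since $r\le(1-\varepsilon/2)d$, we have $\ell-r\ge\varepsilon d/5$.

Let $V_t$ be the subspace of $V$ annihilated by the first $t$ exposed rows. We bound the probability that $V_\ell$ contains a heavy vector.

For $t<\ell$, let $\pi_a(t)$ be the number of unexposed ones in column $a$, divided by $d-t$. Given the first $t$ rows, the entries of the next row are independent Bernoulli variables with means $\pi_a(t)$. Moreover, $\pi_a(t)\le4p/(\varepsilon d)\le1/2$.

Call $a$ *depleted* at time $t$ if $\pi_a(t)<p/(2d)$. The number of unexposed ones is hypergeometric with mean at least $\varepsilon p/4$. So the coordinates are depleted independently, each with probability at most $e^{-\varepsilon p/32}$.

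Let $G_t$ be the event that at most half of the support of each heavy vector in $V$ is depleted at time $t$. This event is determined by the first $t$ rows. Since $r/\sigma\le100p$, Lemma 2 gives
$$\Pr(G_t\text{ fails})\le\sum_{s\ge\sigma}\big(550\,p\,e^{-\varepsilon p/64}\big)^s\le2e^{-\varepsilon p\sigma/128}=2e^{-\varepsilon d/12800}.$$

*Step 3: the effect of one row.* Call step $t$ *live* if $G_t$ holds and $V_t$ contains a heavy vector. Say that it *succeeds* if $V_{t+1}\ne V_t$. Put $D=\varepsilon d/10^4$, and note that $D\ge2\sigma$. We prove two bounds, each conditional on the first $t$ rows.

(a) *A live step succeeds with probability at least $1/500$.*

Choose a heavy $x\in V_t$. By $G_t$,
$$\sum_{a\in\operatorname{supp}x}\pi_a(t)\ge\frac\sigma2\cdot\frac p{2d}=\frac1{400}.$$
Generate entry $a$ of the next row by activating it with probability $2\pi_a(t)$, and tossing a fair coin if it is active. Some coordinate of $\operatorname{supp}x$ is active with probability at least $1-e^{-1/200}$. Given the active set and all other coins, at most one outcome of that coordinate's coin makes the row orthogonal to $x$. Finally, $(1-e^{-1/200})/2>1/500$.

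(b) *A live step with $\dim V_t\ge D$ fails with probability at most $\varepsilon/100$.*

The vectors of $V_t$ supported on depleted coordinates form a subspace of dimension less than $\sigma$. Otherwise one of them would be heavy, contradicting $G_t$. So at least $D-\sigma\ge D/2$ non-depleted coordinates are linearly independent as functionals on $V_t$.

Given the other entries of the next row, at most one assignment to these coordinates makes the row vanish on $V_t$. Their means lie in $[p/(2d),1/2]$, so this assignment has probability at most
$$(1-p/(2d))^{D/2}\le e^{-\varepsilon p/40000}\le\varepsilon/100.$$

*Step 4: counting steps.* Suppose that every $G_t$ holds and $V_\ell$ contains a heavy vector. Then all $\ell$ steps are live. Call a step *early* if $\dim V_t\ge D$, and *late* otherwise. At most $r$ early steps succeed, and fewer than $D$ late steps succeed. Since $\ell-r\ge\varepsilon d/5$, one of two events occurs.

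- At least $\varepsilon d/10$ live early steps fail. By (b), the number of such failures is dominated by $\mathrm{Bin}(d,\varepsilon/100)$. So this event has probability at most $(e/10)^{\varepsilon d/10}$.
- There are at least $\varepsilon d/10$ live late steps, and fewer than $D$ succeed. By (a), this event has probability at most $\Pr(\mathrm{Bin}(\lceil\varepsilon d/10\rceil,1/500)<D)\le e^{-D/4}$.

Summing over $t$ and $Z$, the failure probability for heavy vectors is at most
$$(eK)^{d/K}(2d+2)\,e^{-\varepsilon d/40000}\le e^{-c\varepsilon d}.$$
The last inequality holds because $d\ge K$, and $\log(K)/(\varepsilon K)\to0$ as $C\to\infty$, uniformly in $\varepsilon$.

Finally, put $\theta=20k_0p/(\varepsilon d)\le1/e$. Then $\varepsilon k_0p\log(1/\theta)\le\varepsilon k_0p/\theta\le\varepsilon d$. So the three failure probabilities sum to at most $5\theta^{c\varepsilon k_0p}$. Since $\varepsilon p\ge C\log2$, halving $c$ absorbs the factor $5$. ∎

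### A.1 Additional Proofs for Arbitrary Factors

**Proof of Lemma 1.** (a) Since $AH$ has rank $r$, its possible left factors are exactly the matrices $AQ$ with $Q$ invertible. Suppose that the inequalities hold. As $\det Q\ne0$, we can permute the columns of $Q$ so that its diagonal has no zeros. Then $\|AQ_j\|_0\ge\|A_j\|_0$ for each $j$, strictly if $Q_j$ is mixed. Summing over $j$ proves uniqueness.

Conversely, if the inequality fails for $v$ and $j$, replace $A_j$ by $Av$. This gives an inequivalent left factor of no greater weight.

(b) Suppose that $A_j$ has at most $r-1$ zeros, and let $A'$ be $A$ without column $j$. Let $I$ be any set of $r-1$ rows on which $A'$ is invertible. There is a $v$ with $v_j=1$ such that $Av$ vanishes on $I$. Then $\|Av\|_0\le\|A_j\|_0$, so $v=e_j$ by (a). Thus $I$ is the zero set of $A_j$.

It follows that $A'$ has only one row basis, so its rows outside $I$ vanish. Its column space therefore contains a vector of weight one. This vector is not a multiple of a column of $A$, and by (a) it is not a mixed combination. This is a contradiction. ∎

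**Proof of Lemma 2.** Let $S$ be a support of size $s$ in the subspace $V$. The vectors of $V$ vanishing outside $S$ form a non-zero subspace. So there is a set $B_S\subseteq[n]\setminus S$ with $|B_S|\le r-1$ such that every $x\in V$ vanishing on $B_S$ vanishes outside $S$. Any other support $S'$ of size $s$ is not contained in $S$, and therefore meets $B_S$.

Order $[n]$ uniformly at random, and let $E_S$ be the event that all of $B_S$ precedes all of $S$. Then $\Pr(E_S)\ge\binom{r+s-1}{s}^{-1}$. These events are disjoint. Indeed, take $a\in S'\cap B_S$ and $b\in S\cap B_{S'}$. Then $E_S$ puts $a$ before $b$, while $E_{S'}$ puts $b$ before $a$. ∎

**Proof of Lemma 3.** Draw the $sp$ elements one at a time. Each lands in an earlier set with conditional probability at most $(s-1)p/(d-p)\le sp/d$. So the number of repetitions is dominated by $\mathrm{Bin}(sp,sp/d)$. Apply the upper tail bound at $\alpha sp$. ∎

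## Appendix B. Proof of Theorem 2: The Exact Threshold

For $J\subseteq[r]$, write $N(J)=\bigcup_{j\in J}S_j$. The following lemmas are proved in Section B.1.

**Lemma 4.** *Fix the supports $S_j$ and any real matrix $P$ with $n$ columns. Almost surely over the values of $W$, the following holds for all $v\ne0$. If $J=\operatorname{supp}v$ and $PWv$ vanishes on a set $Z$ of rows, then $\operatorname{rank}P_{Z,N(J)}<|J|$.*

**Lemma 5.** *Let $k\ge C$ and $n\ge800(r+k)$. With failure probability at most $(r/n)^2e^{-k/10}$, every $J\subseteq[r]$ satisfies*
$$|N(J)|-|J|\ge\min\{0.8k|J|,\ n/500\}.$$

**Lemma 6.** *Let $b$ be uniform among the vectors in $\{0,1\}^d$ of weight $p\le d/4$.*

*(a) If $|U|=u\le d/2$ and $E\subseteq\mathbb R^U$ is a subspace of dimension at most $s\le u$, then $\Pr(b_U\in E)\le(1-p/d)^{u-s}$.*

*(b) If $y\in\mathbb R^d$ has weight $t\ge1$, then $\Pr(\langle y,b\rangle\ne0)\ge\frac1{20}\min\{1,tp/d\}$.*

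**Proof of Theorem 2.** Fix supports satisfying Lemma 5, and assume the conclusion of Lemma 4. Define
$$\lambda=-k\log(1-p/d),\qquad L=z\min\{\lambda,1\},\qquad R=\min\{kr,n\}.$$
Then $z=de^{-\lambda}$ and $kp/d\le\lambda\le2kp/d$.

*Step 1: necessity.* By Lemma 4 with $|J|=1$, the zeros of $PW_j$ are exactly the rows of $P$ that vanish on $S_j$. So $PW_j$ has weight at least $2$, unless $p=1$ and the $k$ columns of $P$ in $S_j$ coincide. When $p=1$, this exception occurs for some $j$ with probability at most $rd^{1-k}\le e^{-kp/2}$. Outside this event, Lemma 1(b) shows that (i) implies (ii).

*Step 2: the number of zeros.* Let $z_j$ be the number of zeros of $PW_j$. The entries of $P$ are negatively associated, and so are decreasing functions of its distinct rows [18]. Thus $z_j$ is a sum of negatively associated indicators. Its mean is $z$, and the variances of the indicators sum to $z(1-e^{-\lambda})\le L$. The moment generating function of such a sum is at most that of the corresponding independent sum, so Bernstein's inequality gives
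$$\Pr(|z_j-z|\ge t)\le2\exp\Big(-\frac{t^2}{2L+2t/3}\Big).\tag{2}$$

If $z<r/2$, then $z_1<r$ with failure probability $O(e^{-cr})$. In that case (ii) is false, and so is (i) by Step 1. We may therefore assume that $z\ge r/2$. We may also assume that $z\ge C$, since otherwise $r+z$ is bounded and the theorem is trivial.

Write $X\gg Y$ if $X/Y$ is bounded below by a quantity tending to infinity with $C$. If $\lambda\le1$, then $\lambda z\ge kp/e$. Consequently,
$$L\ge\tfrac13\min\{kp,\ r+z\}\gg\log r.\tag{3}$$
We also have
$$\lambda z\gg\log(kr)+\lambda\qquad\text{and}\qquad\lambda zn/k\gg\min\{r,z\}\log n.\tag{4}$$
To verify (4), note that $\lambda z\ge L\gg\log r$ and $\lambda z\gg\lambda$. For the remaining terms there are two cases.

- If $\lambda\le1$, then $\lambda z\ge k/e\gg\log k$, and $\lambda zn/k\ge n/e\gg r\log n$.
- If $\lambda>1$, then $k\le\lambda d=\lambda ze^\lambda$, so $\log k\le\lambda+\log(\lambda z)\ll\lambda z$. Also $\lambda zn/k\ge zn/k\gg z\log n$.

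Put $z'=ze^{-\min\{\lambda,1\}/10}$. Then $z'\ge0.9z$, $d/z'\le e^{1.1\lambda}$, and $z-z'\ge0.09L$. By (2) and (3), all $z_j$ are at least $z'$, with failure probability $O(e^{-cL})$.

*Step 3: combinations of few columns.* We claim the following, with failure probability $O(e^{-cL})$.

> (A) For every $J$ of size $2\le s\le z/200$ and every set $Z$ of $\lceil z'\rceil$ rows, $\operatorname{rank}P_{Z,N(J)}\ge s$.

Fix $J$, and put $h=\min\{0.8s,\ n/(500k)\}\ge1.6$. Then $s+kh\le|N(J)|\le R$. Put $u=\lfloor z'/10\rfloor$, so that $10s\le z/20\le u\le d/2$.

Consider a fixed set $U$ of $u$ rows. If $P_{U,N(J)}$ has rank less than $s$, then some $s-1$ of its columns span the rest. Take a union bound over these columns, condition on them, and apply Lemma 6(a) to the others. This gives
$$\Pr(\operatorname{rank}P_{U,N(J)}<s)\le R^s(1-p/d)^{(u-s)kh}\le R^se^{-0.9\lambda uh}.$$

A set $Z$ violating (A) contains $\binom{\lceil z'\rceil}{u}$ such sets $U$. Using $z'-u\ge0.9z'$ and Bernoulli's inequality, we have
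$$\frac{\binom du}{\binom{\lceil z'\rceil}{u}}\le\Big(1+\frac{d-z'}{z'-u}\Big)^u\le\Big(\frac d{z'}\Big)^{10u/9}\le e^{11\lambda u/9}\le e^{0.8\lambda uh}.$$
By Markov's inequality, a violating $Z$ exists for this $J$ with probability at most $R^se^{-\lambda zh/200}$.

There are at most $r^s$ choices of $J$. We have $\lambda zh\gg s\log(rR)$, by the first part of (4) when $h=0.8s$ and by the second part otherwise. So each $s$ contributes at most $e^{-L/400}$. Summing over $s\le r$ and using (3) proves (A).

*Step 4: combinations of many columns.* We claim the following, with failure probability $O(e^{-cL})+n^{-6}$.

> (B) For every $J$ of size $s>z/200$ and every set $Z$ of $r$ rows, $\operatorname{rank}P_{Z,N(J)}\ge s$.

The claim is vacuous unless $z<200r$ and $d\ge r$, so assume both. Then $d\le200re^\lambda$.

Since $s>r/400$, Lemma 5 lets us fix, for each $J$, a set $N\subseteq N(J)$ of size $\nu=\lceil R/500\rceil$. We have $\lambda\le2k/C$ and $\lambda=\log(d/z)\le\log n$. Hence
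$$\nu\gg r(1+\lambda).\tag{5}$$

If (B) fails, then the left kernel of $P_{Z,N}$ has dimension at least $r-s+1$. It therefore contains a vector whose support $T$ has size $t$ with $r-s+1\le t\le r$. The columns of $P_{T,N}$ are then spanned by a set $Q$ of $t-1$ of them.

Fix $J,T,Q$, and expose the columns of $P$ in $Q$. On the event just described, some vector $y$ with support exactly $T$ is orthogonal to these columns. Choose such a $y$ using only the exposed columns. Since those columns span the rest on $T$, all other columns in $N$ must also be orthogonal to $y$. There are at least $\nu/2$ of them, so by Lemma 6(b) the event has probability at most
$$\exp\Big(-\frac\nu{40}\min\{1,tp/d\}\Big).$$

First consider $t\ge d/p$. The number of triples $(J,T,Q)$ is at most $2^r(ed/r)^r(e\nu/r)^r$. By (5), its logarithm is $\ll\nu$. These triples contribute at most $e^{-\nu/80}$.

Now consider $t<d/p$, and put
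$$\mu=\frac{\nu p}d\ge\frac1{1000}\min\{\lambda r,\ \lambda n/k\}.$$
Since $J$ omits at most $t-1$ elements of $[r]$, there are at most $((r+1)d\nu)^t$ triples for each $t$. The logarithm of $(r+1)d\nu$ is both $O(\log(kr)+\lambda)$ and $O(\log n)$. As $z<200r$, (4) gives
$$\lambda r\gg\log(kr)+\lambda\qquad\text{and}\qquad\lambda n/k\gg\log n.$$
Hence $\mu\gg\log((r+1)d\nu)$, and these triples contribute at most $\sum_{t\ge1}e^{-\mu t/80}\le2e^{-\mu/80}$.

Since $\nu\ge\mu$ and $\lambda r\ge L/200$, the total is at most $3e^{-\mu/80}\le3e^{-cL}+n^{-6}$. This proves (B).

*Step 5: sufficiency.* Suppose that (ii) holds, together with (A), (B) and the conclusion of Step 2. Then every column of $PW$ has at least $\max\{r,z'\}$ zeros. By Lemma 4, (A) and (B), every mixed combination $PWv$ has fewer than $\max\{r,z'\}$ zeros. So each mixed combination has greater weight than every column. In particular $PW$ has rank $r$, and Lemma 1(a) gives (i). The stated failure probability follows from (3) and Lemma 5. ∎

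### B.1 Additional Proofs for the Exact Threshold

**Proof of Lemma 4.** There are finitely many pairs $(J,Z)$. Fix one with $\operatorname{rank}P_{Z,N(J)}\ge s=|J|$. Let $y\in\mathbb R^{ks}$ list the values in the columns of $W$ indexed by $J$.

The linear map $y\mapsto\sum_{j\in J}W_j$ is onto $\mathbb R^{N(J)}$. So the set $E$ of those $y$ for which $P\sum_{j\in J}W_j$ vanishes on $Z$ is a subspace of dimension at most $ks-s$.

Suppose that $PWv$ vanishes on $Z$ and $\operatorname{supp}v=J$. Normalize one non-zero entry of $v$ to be $1$. Then $y$ is obtained from a point of $E$ by multiplying the other $s-1$ columns by the scalars $1/v_j$. Hence all such $y$ lie in the image of one polynomial map from $E\times\mathbb R^{s-1}$ to $\mathbb R^{ks}$.

The $ks$ coordinates of this map are polynomials in at most $ks-1$ variables, so they are algebraically dependent. Thus some non-zero polynomial vanishes on the image. By induction on the number of variables, a non-zero polynomial in independent, continuously distributed variables is almost surely non-zero. ∎

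**Proof of Lemma 5.** Put $s_*=\lfloor n/(100k)\rfloor$. For $2\le s\le s_*$, apply Lemma 3 to $k$-subsets of $[n]$ with $\alpha=1/10$. Since $10esk/n\le1/e$, the probability that some $J$ of size $s$ has $|N(J)|<0.9sk$ is at most
$$\Big(\frac{er}s\Big)^s\Big(\frac{10esk}n\Big)^{sk/10}\le\Big(\frac{10e^3rk}n\,e^{-k/10}\Big)^s\le\Big(\frac r{2n}\,e^{-k/20}\Big)^s.$$
The sum over $s\ge2$ is at most $(r/n)^2e^{-k/10}$.

Outside this event, $|N(J)|-|J|\ge0.8k|J|$ whenever $|J|\le s_*$. Every larger $J$ has $|N(J)|\ge0.9ks_*\ge n/250$, while $|J|\le r\le n/500$. ∎

**Proof of Lemma 6.** (a) Choose $T\subseteq U$ of size $u-s$ such that each vector of $E$ is determined by its entries on $U\setminus T$. Condition on $b_{U\setminus T}$, and let $p'$ be the number of ones still to be placed. At most one pattern on $T$ gives $b_U\in E$.

A pattern with $i$ ones has $\binom{d-u}{p'-i}$ completions outside $U$. Since $p'\le(d-u)/2$, the zero pattern is the most likely. Averaging gives
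$$\Pr(b_U\in E)\le\Pr(b_T=0)\le(1-p/d)^{u-s}.$$

(b) Take a maximal family of disjoint pairs $\{i,i'\}$ with $y_i\ne y_{i'}$. Let $q$ be the number of pairs, and put $a=qp/d$. Let $X$ count the pairs on which $b$ has exactly one $1$. Then $\mathbb EX\ge a$ and $\mathbb E[X(X-1)]\le4a^2$. The second moment inequality gives $\Pr(X>0)\ge a/(1+4a)$.

Swapping the entries of $b$ on the first such pair is an involution of the event $\{X>0\}$, and it changes $\langle y,b\rangle$. Therefore
$$\Pr(\langle y,b\rangle\ne0)\ge\frac a{2(1+4a)}.$$
This proves the claim if $a\ge1/4$. It also proves the claim if $y$ vanishes outside the pairs, since then $a\ge tp/(2d)$.

In the remaining case $a<1/4$, and by maximality $y$ is a non-zero constant outside the pairs. With probability at least $1-2a\ge1/2$, the vector $b$ avoids all the pairs, and then $\langle y,b\rangle\ne0$. ∎

## Appendix C. Proofs of the Corollaries and the Lower Bound

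**Proof of Corollary 1.** Apply Lemma 4 with the identity matrix in place of $P$. If $v$ has support $J$, then $Wv$ has fewer than $|J|$ zeros inside $N(J)$. For mixed $v$, Lemma 5 therefore gives $\|Wv\|_0\ge\min\{1.6k,\ n/500\}=1.6k$. Each column has weight $k$ almost surely. Now condition on $W$ and apply Theorem 1 with $k_0=k$. ∎

**Proof of Corollary 2.** We may assume that $K\ge200$, so that $d\ge200kp$. By Lemma 3 with $\alpha=1/10$, the expansion condition of [15] fails with probability at most
$$\sum_{s=2}^{2k}\Big(\frac{en}s\Big)^s\Big(\frac{es}{20k}\Big)^{sp/10}\le\sum_{s\ge2}\Big(\frac{e^3n}{20k}\,e^{-p/10}\Big)^s\le e^{-p/10}.$$
When it holds, $\mathcal R$ recovers every multiple of $W_j$ from its projection. Theorem 1 completes the proof. ∎

**The term $kp$ in Theorem 1 is needed.** Let the columns of $W$ be the indicator vectors of $r\ge2$ disjoint $k$-sets, where $k\ge4$. This matrix is $1$-separated. Let $d=kp/4$.

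In each row, the entries of $PW_1$ and $PW_2$ are independent binomial variables with mean $4$ and variance at most $4$. By Chebyshev's inequality, each lies in $\{1,\dots,7\}$ with probability at least $3/4$. By Cauchy–Schwarz, they are equal with probability at least $9/112$. Each is zero with probability at most $e^{-4}$.

Let $X$ and $X_1$ count the zeros of $P(W_1-W_2)$ and $PW_1$. Since $X-X_1\le d$,
$$\Pr(X>X_1)\ge\frac{\mathbb E[X-X_1]}d\ge\frac9{112}-e^{-4}>\frac1{20}.$$
On this event $(PW)H$ is not uniquely sparsest, by Lemma 1(a). ∎
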